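# The Trilemma Returns When Privatization Precedes Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kairouz and Özgür showed that a jointly designed encoder can satisfy $\varepsilon$-local differential privacy and a $b$-bit message limit at the cost of only the stricter constraint. We determine what is achievable when the two tasks are separated, so that a compressor sees only the output of a privatizer. Both modules are arbitrary, and the compressors may interact and use unlimited public randomness. For mean estimation in the $d$-dimensional unit ball, with $\bar\varepsilon=\min(\varepsilon,\varepsilon^2)$, the minimax squared error is of order
$$\frac{d}{n\min\left(\bar\varepsilon,\;b,\;\ln(1+\bar\varepsilon 2^b/d)\right)}.$$
Every separated scheme with short messages therefore has error quadratic in $d$, although the known separated baseline can be improved exponentially in $b$. We also find the optimal rate for frequency estimation. For $\varepsilon\le1$ and large $n$, we characterize the error on every compact domain up to universal constants. Joint design is governed by the Schatten-$\frac12$ quasi-norm of the worst-case covariance, and separation adds $2^{-b}$ times the Schatten-$\frac13$ quasi-norm. The bounds remain tight when each privatizer has a public seed of any given length.

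## 1 Introduction

A locally private data pipeline must randomize each record and fit the result into a short message. It is convenient to keep these tasks apart. The privatizer can then be a small audited module. Its output can be stored, as with the permanent responses of RAPPOR [10], and compressed later by untrusted software.

The optimal schemes of Chen, Kairouz and Özgür [8] do not have this form, because their public randomness acts on the raw data. That paper motivates joint design by placing two particular optimal components in series and computing an error that grows as $d^2$ rather than $d$ [8, Appendix A]. The calculation leaves open whether the fault lies with those components or with the architecture. A privatizer built for later compression might do much better. We therefore ask: *what accuracy can be reached by any privatizer followed by any compressor?*

### 1.1 Problem Formulation

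Each of $n$ clients holds a point $X_i\in\mathcal X$. The data are arbitrary, but do not depend on the randomness of the scheme. A *separated scheme* has two stages.

**Privatization.** Client $i$ has a public seed $R_i$, uniform on $\{0,1\}^s$ and independent across clients. Using private coins, it draws a report $Z_i\sim Q_i(\cdot\mid X_i,R_i)$. We require $\varepsilon$-local differential privacy (LDP):
$$Q_i(A\mid x,r)\le e^\varepsilon Q_i(A\mid x',r)\quad\text{for all }A,x,x',r.$$
The report space is unrestricted, and $Q_i$ may depend on $i$. Full separation is the case $s=0$.

**Compression.** Compressor $i$ sees $Z_i$, all seeds, and an independent public coin $U$ of unlimited length. It does not see $X_i$. The compressors write at most $b\ge1$ bits each on a public board, and the next speaker is determined by the public information. The server sees $U$ and the transcript $Y$, which consists of the seeds and the board. Our lower bounds allow this interaction, and our schemes do not use it.

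**Mean estimation.** For compact $\mathcal X\subset\mathbb R^d$ and $\bar X=\frac1n\sum_iX_i$, let
$$r(\mathcal X)=\inf\ \sup_{X^n\in\mathcal X^n}\mathbb E\|\hat X-\bar X\|_2^2,$$
where the infimum is over separated schemes and estimators. We write $r_{\rm ME}$ when $\mathcal X$ is the Euclidean unit ball.

**Frequency estimation.** Here $\mathcal X=[d]$, where $d\ge2$ is a power of two, and the target is the empirical distribution $D_{X^n}$. The minimax risks for the losses $\|\cdot\|_1$ and $\|\cdot\|_2^2$ are $r_{\rm FE}(\ell_1)$ and $r_{\rm FE}(\ell_2)$.

**Notation.** The symbols $\preceq,\succeq,\asymp$ hide universal constants, $c_0>0$ is a small universal constant, and $\log$ has base two. We put
$$\bar\varepsilon=\min(\varepsilon,\varepsilon^2),\qquad \kappa=(e^\varepsilon-1)^2/e^\varepsilon .$$

### 1.2 Relation to Prior Work

| | Mean estimation | Frequency or distribution estimation |
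|---|---|---|
| Joint design, optimal [8] | $\dfrac{d}{n\min(\bar\varepsilon,b)}$ | $\dfrac{d}{n\min(\kappa,2^b)}$ |
| One separated pair [8, Appendix A] | $\dfrac{d^2}{nb\bar\varepsilon}$ | $\dfrac{d^2}{n2^b\kappa}$ |
| All separated schemes, optimal (this work) | $\dfrac{d}{n\min(\bar\varepsilon,b,\ln(1+\bar\varepsilon2^b/d))}$ | $\dfrac{d^2}{n2^b\kappa}$ |

*Table 1: Squared $\ell_2$ error. The last row has $s=0$, and the last column has $2^b\le d$.*

General methods for compressing a local randomizer [6, 12, 20] select a message using likelihoods evaluated at the raw input, so they cannot be applied to a finished report. Lang et al. [16] compare joint and separate designs numerically. Bang and Lee [3] bound the communication needed to reproduce a RAPPOR report exactly when the transcript must reveal nothing beyond that report. These works do not bound the estimation error of arbitrary separated schemes. To our knowledge, the only lower bounds available for that class were the ones for joint schemes.

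Without any public randomness, consistency requires $\log d-O(1)$ bits [2; 8, Lemma 4.1]. The proof, due to Acharya and Sun, hides each client's data in the kernel of its channel. Once the compressor has a public coin, that kernel can be trivial and one bit suffices for consistency. We retain their idea of choosing different hard inputs for different clients. We also use the idea of perturbing along the least informative directions of a channel [1].

Our lower bounds use the Fisher information method of Barnes, Han and Özgür [5] and the van Trees inequality [13]. It is known that privacy limits the trace of a report's Fisher information [4], and that $b$ bits retain a trace of at most $2^b$ times its top eigenvalue [5]. These facts do not suffice here. A privatizer may concentrate its information in a few directions, which can vary with the client and with the unknown parameter.

For general domains, factorization norms characterize non-interactive LDP up to logarithmic factors [9]. The duality between enclosing ellipsoids and the quantity $\Lambda_{1/2}$ below appears in work on Gaussian mechanisms [19]. Kashin's representation [15, 17] was used for LDP in [11, 8].

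### 1.3 Our Contributions and Techniques

- We find the minimax rates of separated mean and frequency estimation (Theorems 2.1 and 3.1). The main tool is a *flattening lemma*. For any privatizer, it constructs inputs whose mean follows a parameter $t$, while the law of the report changes slowly in every direction at every $t$.
- We characterize the cost of separation on every compact domain when $\varepsilon\le1$ and $n$ is large (Theorem 4.1). The scheme uses a multiscale Kashin representation, which lets each prefix of a report estimate an initial segment of the coordinates.
- We show that public randomness outside the privatizer cannot replace public randomness inside it. We also find the rates when only the expected message length is limited (Section 5).

## 2 Mean Estimation

**Theorem 2.1.** *Let $0<\varepsilon\le d$ and*
$$\Gamma_{\rm ME}=\min\left(\bar\varepsilon,\ b,\ \ln\Big(1+\frac{\bar\varepsilon\,2^{b+s}}{d}\Big)\right).$$
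*Then $r_{\rm ME}\preceq d/(n\Gamma_{\rm ME})$. If $\Gamma_{\rm ME}\le c_0d$ and $n\Gamma_{\rm ME}\ge d$, then $r_{\rm ME}\asymp d/(n\Gamma_{\rm ME})$.*

The two conditions are the analogues of those in [8, Theorem 2.1]. In particular, the lower bound already holds at the sample size where the stated error is constant.

The third term of $\Gamma_{\rm ME}$ is the cost of separation. For $s=0$ and $2^b\le d/\max(1,\varepsilon)$, the rate is $d^2/(n\bar\varepsilon2^b)$. With one bit and $\varepsilon\le1$, every separated scheme thus needs order $d$ times as many clients as a joint scheme.

The proof of this third term uses privacy only through the mutual information between input and report. It therefore also covers Gaussian noise, or any other first stage, with $\bar\varepsilon$ replaced by a bound on that information. The proof is in Appendices A and B.

### 2.1 Block Kashin Response

All our compressors use the following randomized form of the grouping idea in [14].

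**Lemma 2.1 (Erasure code).** *With $b$ bits and a public coin, an $\ell$-bit string can be delivered with a probability $q\ge\min(1,2^{b-\ell-1})$ that does not depend on the string. The server knows whether delivery occurred. If $\ell\le b$, then $q=1$.*

*Proof.* If $\ell\le b$, send the string. Otherwise the coin selects a uniformly random set of $2^b-1$ strings. Send the rank of the string in this set, or the remaining symbol if it is absent. ∎

**Representation.** Let $N\in[2d,4d)$ be a power of two. By [17], there are a universal constant $K$ and a tight frame $u_1,\dots,u_N$ such that every $x$ in the unit ball equals $\sum_ja_ju_j$ with $|a_j|\le K/\sqrt N$. Tightness gives $\|\sum_jc_ju_j\|_2\le\|c\|_2$ for all $c$.

**Privatization.** Let $w$ be the largest power of two not exceeding $\max(1,\varepsilon)$. Split $[N]$ into blocks of size $w$ and choose one uniformly. Take as many bits of its index as possible from the seed, and draw the remaining $\ell_0=\max(0,\log(N/w)-s)$ bits privately.

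Put $\rho=\tanh(\min(1,\varepsilon)/2)$. Report the block index and, for each $j$ in the block, an independent sign $\zeta_j$ with mean $\rho a_j\sqrt N/K$. Each sign is $\min(1,\varepsilon)$-LDP, so the report is $\varepsilon$-LDP.

**Compression.** The public coin selects $g=\min(w,\max(1,b-\ell_0))$ positions in the block uniformly. The compressor applies the erasure code to these $g$ signs together with the $\ell_0$ index bits.

We call this scheme Block Kashin Response (BKR). The scheme SQKR of [8] samples coordinates independently, whereas in BKR one index serves the whole block.

### 2.2 Application to statistical mean estimation

**Corollary 2.1.** *Suppose the data are i.i.d., the target is the population mean, and all clients must use the same privatizer. Then the bounds of Theorem 2.1 hold unchanged.*

The restriction to a common privatizer is needed. With i.i.d. data, assigning different coordinates to different clients attains the joint rate [8, Theorem 2.2].

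## 3 Frequency Estimation

**Theorem 3.1.** *Let $0<\varepsilon\le\ln d$ and $\Gamma_{\rm FE}=\min(\kappa,\ 2^b,\ \kappa2^{b+s}/d)$. Then*
$$r_{\rm FE}(\ell_2)\preceq\frac d{n\Gamma_{\rm FE}},\qquad r_{\rm FE}(\ell_1)\preceq\frac d{\sqrt{n\Gamma_{\rm FE}}}.$$
*Both bounds are order-optimal if $\Gamma_{\rm FE}\le c_0d$ and $n\Gamma_{\rm FE}\ge d^2$.*

For $s=0$ and $2^b\le d$, the squared error is $\frac1n\cdot\frac d\kappa\cdot\frac d{2^b}$. Joint design pays the larger of the last two factors, while separation pays their product. The proof is in Appendix C.

### 3.1 Recursive Hadamard Response with erasures

**Privatization.** We use the Recursive Hadamard Response of [8]. Let $w$ be the largest power of two not exceeding $e^\varepsilon$, let $B=d/w$, and let $H_B$ be the $B\times B$ Hadamard matrix. Write the input as $(l,j)\in[w]\times[B]$.

Choose a uniform row $r\in[B]$, taking as many bits as possible from the seed. Apply $2w$-ary randomized response with parameter $\varepsilon$ to $(l,H_B(r,j))$, and call the result $(\tilde l,\zeta)$. The report is $(r,\tilde l,\zeta)$.

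**Compression.** Apply the erasure code to the bits of the report that do not come from the seed.

### 3.2 Application to distribution estimation

**Corollary 3.1.** *Suppose the data are i.i.d. from an unknown distribution on $[d]$, and all clients must use the same privatizer. Then the bounds of Theorem 3.1 hold for estimating that distribution.*

## 4 Mean Estimation on Arbitrary Domains

Any set of linear queries can be viewed as mean estimation on a suitable domain. For a probability measure $\mu$ on $\mathcal X$, let $\Sigma_\mu$ be its covariance matrix, and define
$$\Lambda_p=\max_\mu\ (\operatorname{tr}\Sigma_\mu^{\,p})^{1/p}.$$

**Theorem 4.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact and $0<\varepsilon\le1$. For all $b\ge1$, $s\ge0$ and $n\ge n_0(\mathcal X,\varepsilon)$,*
$$r(\mathcal X)\asymp\frac1{n\varepsilon^2}\left(\Lambda_{1/2}+\frac{\Lambda_{1/3}}{2^{b+s}}\right).$$
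*The implied constants are universal, and the upper bound holds for every $n$.*

The worst-case variance of a single raw sample is $\Lambda_1$. Privacy replaces this by $\Lambda_{1/2}/\varepsilon^2$, which one bit attains if the seed is long. Compressing a seedless report to one bit replaces it by $\Lambda_{1/3}/\varepsilon^2$. For the unit ball, $\Lambda_1$, $\Lambda_{1/2}$ and $\Lambda_{1/3}$ equal $1$, $d$ and $d^2$. The proof is in Appendix D.

### 4.1 Multiscale Kashin Response

**Representation.** We enclose $\mathcal X$ in an ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_d$ (Lemma D.1). In its principal axes, each input is $x=x_0+\sum_j\alpha_jy_je_j$ with $\|y\|_2\le1$. Put $l_{\max}=\lfloor\log d\rfloor$, and say that coordinate $j$ has *level* $\lfloor\log j\rfloor$. Let $\omega$ be uniform on $\{\pm1\}^{l_{\max}+2}$.

**Lemma 4.1.** *There are a universal constant $K_1$ and orthonormal functions $f_1,\dots,f_d$ of $\omega$ with the following properties.*

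1. *If $j$ has level $l$, then $f_j$ depends only on $\omega_1,\dots,\omega_{l+2}$.*
2. *For every $y$ with $\|y\|_2\le1$, there is a function $a_y$ with $|a_y|\le K_1$ and $\mathbb E[a_yf_j]=y_j$ for all $j$.*

**Privatization.** Draw $\omega$, taking its first $s$ bits (or all of them, if there are fewer) from the seed. Report $\omega$ and a sign $\zeta$ with conditional mean $\rho a_y(\omega)/K_1$, where $\rho=\tanh(\varepsilon/2)$. This report is $\varepsilon$-LDP.

**Compression.** Put $\beta_l=2^l\alpha_{2^l}$ and $\beta=\sum_l\beta_l$. The public coin selects a level $l^*$. With probability $1/2$ it is $\min(b+s,l_{\max})$, and otherwise it equals $l$ with probability $\beta_l/\beta$. Apply the erasure code to $\zeta$ and the unseeded bits among $\omega_1,\dots,\omega_{l^*+2}$.

None of our three privatizers depends on $b$. A stored report can therefore be compressed optimally for a budget chosen later.

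### 4.2 Application to cumulative distribution functions

Encode $x\in[d]$ as $(\mathbf 1\{x\le k\})_{k=1}^{d-1}$, so that $\bar X$ is the empirical distribution function. Under the uniform measure, the covariance has eigenvalues $1/(4d\sin^2(\pi j/2d))\asymp d/j^2$ for $1\le j<d$.

Conversely, the $j$th coefficient of every input in the discrete sine basis is $O(\sqrt d/j)$. By concavity, $\operatorname{tr}\Sigma^p\le\sum_j(\Sigma_{jj})^p$ in any orthonormal basis. Hence
$$\Lambda_{1/2}\asymp d\log^2d,\qquad\Lambda_{1/3}\asymp d^2.$$
With one bit and large $n$, the mean squared error per threshold has order $\log^2d/(n\varepsilon^2)$ with a long seed, and order $d/(n\varepsilon^2)$ under full separation.

## 5 Role of Shared Randomness and Message Length

**Where the randomness is needed.** The coin $U$ makes one-bit estimation consistent. Optimal accuracy, however, still requires a long message or a long seed.

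**Corollary 5.1.** *In the ranges where the preceding theorems are tight, the following hold for any length of $U$.*

1. *Mean squared error $O(d/(n\bar\varepsilon))$ on the ball requires $b+s\ge\log d+\Omega(\bar\varepsilon)-O(1)$. BKR attains it without $U$ when $b\ge\lceil\varepsilon\rceil$ and $b+s\ge\log d+\lceil\varepsilon\rceil+2$.*
2. *Squared frequency error $O(d/(n\kappa))$ requires $b+s\ge\log d-O(1)$.*
3. *On a domain with at least two points, error $O(\Lambda_{1/2}/(n\varepsilon^2))$ is attainable if and only if $b+s\ge\log(\Lambda_{1/3}/\Lambda_{1/2})-O(1)$.*

For comparison, private-coin SQKR uses order $\min(\lceil\varepsilon\rceil\log d,d)$ bits [8, Corollary 4.3]. Feldman and Talwar [12] obtain $O(\log d+\varepsilon)$ bits using a pseudorandom generator.

**Variable-length messages.** The polynomial loss depends on the hard limit on each message, which is the constraint used in [8]. Under a limit on expected length, a smaller loss remains.

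**Theorem 5.1.** *Let $s=0$ and $d\ge2$. Suppose the compressors are non-interactive and use codes that are prefix-free given $U$, with expected length at most $b\ge1$ for every input. Then Theorems 2.1 and 3.1 hold with*
$$\Gamma_{\rm ME}=\bar\varepsilon\min\Big(1,\frac b{\varepsilon+\log d}\Big),\qquad\Gamma_{\rm FE}=\kappa\min\Big(1,\frac b{\log d}\Big).$$

A fully separated scheme thus needs $\Omega(\log d)$ bits even on average to reach the optimal private rate. Both results are proved in Appendix E.

## 6 Conclusion

The rates of [8] cannot be recovered by compressing finished reports to short messages, however the privatizer and compressor are chosen. We have determined the loss up to constants, together with the seed length that removes it. It remains open to extend Theorem 4.1 to $\varepsilon>1$ and to small $n$. It would also be useful to treat a relay that compresses the reports of many clients together.

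## References

[1] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

[2] J. Acharya, Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. *ICML*, 2019.

[3] J. Bang, S. Lee. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.

[4] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[5] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[6] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[7] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[8] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020. Numbering follows arXiv:2007.11707.

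[9] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[10] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.

[11] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[12] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[13] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[14] Y. Han, P. Mukherjee, A. Özgür, T. Weissman. Distributed statistical estimation of high-dimensional and nonparametric distributions. *ISIT*, 2018.

[15] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

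[16] N. Lang, E. Sofer, T. Shaked, N. Shlezinger. Joint privacy enhancement and quantization in federated learning. arXiv:2208.10888, 2022.

[17] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

[18] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

[19] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

[20] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.

## Appendix A. Tools for the Lower Bounds

Unmarked vector norms are Euclidean, and divergences are in nats. We absorb the private coins of the compressors and the server into $U$, which can only help the server.

### A.1 From one client to the transcript

Suppose the inputs are independent given a random parameter $\theta$, and define
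$$\mathcal I=\mathbb E\|\nabla_\theta\ln P_\theta(Y\mid U)\|^2.$$
A *cell* of client $i$ is a measurable set of values of $(R_i,Z_i)$ on which $R_i$ is constant. Write $p(\theta)$ for its probability. In all families below, $p$ is smooth and is either everywhere positive or identically zero. We discard cells of the second kind.

The next lemma adapts an argument of [5].

**Lemma A.1.** *Let $\phi$ be concave and nondecreasing. If $\|\nabla\ln p\|^2\le\phi(1/p)$ for every client, cell and $\theta$, then $\mathcal I\le n\phi(2^{b+s})$.*

*Proof.* Fix $U$ and $\theta$. Let $A_{i,y}$ be the set of values of $(R_i,Z_i)$ consistent with client $i$'s seed and bits in the transcript $y$. This is a cell, and $Y=y$ exactly when $(R_i,Z_i)\in A_{i,y}$ for all $i$. Hence $P_\theta(y\mid U)=\prod_ip_{i,y}(\theta)$.

The identity $\sum_y\prod_ip_{i,y}(\theta_i)=1$ holds with a separate parameter $\theta_i$ for each client. Differentiating in $\theta_i$ and $\theta_j$ shows that $\nabla\ln p_{i,Y}$ and $\nabla\ln p_{j,Y}$ are orthogonal in expectation for $i\ne j$. After averaging over $U$ and $\theta$,
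$$\mathcal I=\sum_i\mathbb E\|\nabla\ln p_{i,Y}\|^2.\tag{1}$$

Now fix $(R_j,Z_j)$ for all $j\ne i$. For each value of $R_i$, the transcripts consistent with these values are the leaves of a binary tree that branches at most $b$ times on each path. So there are at most $2^{b+s}$ such transcripts. Taking the expectation of this count gives
$$\mathbb E[1/p_{i,Y}\mid U,\theta]\le\sum_y\prod_{j\ne i}p_{j,y}\le2^{b+s}.$$
Apply Jensen's inequality to (1). ∎

### A.2 Flattening a privatizer

For a channel $W$ and an input law $\mu$, write $\mu W$ for the output law. The following construction is a proximal map in the sense of [18], with a penalty on the divergence of the output.

**Lemma A.2 (Flattening).** *Let $W$ be a channel on $\{\pm1\}^k$ whose mutual information under the uniform input is at most $\eta>0$. There is a measurable family of input laws $(\mu_t)_{t\in\mathbb R^k}$, with means $m(t)$, such that:*

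*(a) $m$ is $2$-Lipschitz;*

*(b) $\mathbb E\langle t,m(t)\rangle\ge k/2$ when $t\sim\mathcal N(0,2I_k)$;*

*(c) for every event $A$, the function $t\mapsto\sqrt{(\mu_tW)(A)}$ is $L$-Lipschitz, where $L^2=4\eta/k$.*

*Proof.* Let $\bar W$ be the output law under the uniform input, let $m_\mu$ be the mean of $\mu$, and put $T=k/(8\eta)$. Define
$$\Phi_t(\mu)=\tfrac12\|m_\mu\|^2-\langle t,m_\mu\rangle+T\,\mathrm{KL}(\mu W\,\|\,\bar W).$$
This function is convex on a finite-dimensional simplex. It is continuous because $d(\mu W)/d\bar W\le2^k$. Let $\mu_t$ be its minimizer of least Euclidean norm. This choice is measurable, being the limit as $\delta\downarrow0$ of the minimizers of $\Phi_t(\mu)+\delta\|\mu\|^2$, which are continuous in $t$.

For (b), compare $\mu_t$ with the point mass at $v=\operatorname{sign}(t)$:
$$-\langle t,m(t)\rangle\le\Phi_t(\mu_t)\le k/2-\|t\|_1+T\,\mathrm{KL}(W(\cdot\mid v)\,\|\,\bar W).$$
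For Gaussian $t$, the vector $v$ is uniform, so the last term has expectation at most $T\eta=k/8$. Therefore
$$\mathbb E\langle t,m(t)\rangle\ge\Big(\frac2{\sqrt\pi}-\frac12-\frac18\Big)k\ge\frac k2.$$

For (a) and (c), fix $t,t'$. Let $m,m'$ be the corresponding means and $P,P'$ the output laws. Put $\bar\mu=(\mu_t+\mu_{t'})/2$ and $\bar P=(P+P')/2$. We have the identity
$$\mathrm{KL}(P\|\bar W)+\mathrm{KL}(P'\|\bar W)-2\,\mathrm{KL}(\bar P\|\bar W)=\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P'\|\bar P)=:\Delta.$$
Expanding the inequality $\Phi_t(\mu_t)+\Phi_{t'}(\mu_{t'})\le\Phi_t(\bar\mu)+\Phi_{t'}(\bar\mu)$ gives
$$\tfrac14\|m-m'\|^2+T\Delta\le\tfrac12\langle t-t',m-m'\rangle.$$
Since $\Delta\ge0$, this proves (a). The right side is at most $\frac14\|t-t'\|^2+\frac14\|m-m'\|^2$, so also $T\Delta\le\frac14\|t-t'\|^2$.

The bound $\mathrm{KL}(P\|\bar P)\ge\int(\sqrt{dP}-\sqrt{d\bar P})^2$, its analogue for $P'$, and the triangle inequality now give
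$$\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le2\Delta\le\frac{\|t-t'\|^2}{2T}=L^2\|t-t'\|^2.$$
By the triangle inequality in $L^2(A)$, the left side is at least $(\sqrt{P(A)}-\sqrt{P'(A)})^2$. This proves (c). ∎

### A.3 Gaussian smoothing

The next inequality produces the logarithm in Theorem 2.1.

**Lemma A.3.** *Let $h:\mathbb R^k\to[0,1]$ be $L$-Lipschitz and not identically zero. Let $G\sim\mathcal N(0,I_k)$ and $p(\theta)=\mathbb E\,h(\theta+G)^2$. At every $\theta$,*
$$\|\nabla\ln p\|^2\le\min\Big(\frac{4L^2}p,\ 81\ln\Big(1+\frac{L^2}p\Big)\Big).$$

*Proof.* We have $\|\nabla p\|=\|2\,\mathbb E[h\nabla h]\|\le2L\sqrt p$. This is the first bound, and it implies the second when $p\ge L^2$.

Suppose $p<L^2$. Rotate coordinates so that $\nabla p=\mathbb E[G\,h(\theta+G)^2]$ points along the first axis, and put
$$H(z)=\big(\mathbb E[h(\theta+G)^2\mid G_1=z]\big)^{1/2}.$$
By Minkowski's inequality, $H$ is $L$-Lipschitz. Taking $L^2$ norms over $G_1$ in $H(z)\le H(G_1)+L|z-G_1|$ gives
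$$H(z)\le\sqrt p+L\sqrt{1+z^2}\le2L\sqrt{1+z^2}.$$
Hence, for every $\lambda\ge0$,
$$\|\nabla p\|=\mathbb E[G_1H(G_1)^2]\le\lambda p+4L^2\,\mathbb E[G_1(1+G_1^2);G_1>\lambda]=\lambda p+\frac{4L^2(\lambda^2+3)e^{-\lambda^2/2}}{\sqrt{2\pi}}.$$
Take $\lambda^2=4\ln(L^2/p)$, so that $L^2e^{-\lambda^2/4}=p$. Since $(\lambda^2+3)e^{-\lambda^2/4}\le4e^{-1/4}$, the last term is at most $5p$. Thus
$$\|\nabla\ln p\|^2\le(\lambda+5)^2\le8\ln(L^2/p)+50\le81\ln(1+L^2/p).\qquad∎$$

### A.4 The hard inputs

Suppose we are given input laws $\pi_v$, for $v\in\{\pm1\}^k$, and a statistic $\tau:\mathcal X\to\mathbb R^k$ such that
$$\mathbb E_{\pi_v}\tau=v,\qquad\|\tau\|\le\sigma.$$
Let $W_i(\cdot\mid v)$ be the law of $(R_i,Z_i)$ when $X_i\sim\pi_v$. Suppose each $W_i$ has mutual information at most $\eta$ under the uniform input. Let $\mu_{i,t}$ and $m_i$ be given by Lemma A.2.

Draw independent standard Gaussian vectors $\theta,G_1,\dots,G_n\in\mathbb R^k$. Then, independently for each client, draw
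$$V_i\sim\mu_{i,\theta+G_i},\qquad X_i\sim\pi_{V_i}.\tag{2}$$
These inputs are independent of $U$ and the seeds. By Lemma A.2(c), Lemma A.3 applies to every cell with $L^2=4\eta/k$.

Put $\bar\tau=\frac1n\sum_i\tau(X_i)$ and
$$\psi(\theta)=\mathbb E[\bar\tau\mid\theta]=\frac1n\sum_i\mathbb E_G\,m_i(\theta+G).$$
The following is an $\ell_1$ form of the van Trees inequality.

**Lemma A.4.** *Under (2), every estimator $\hat\tau(Y,U)$ satisfies*
$$\mathbb E\|\hat\tau-\psi(\theta)\|_1\ge\frac{k^{3/2}}{32\sqrt{k+\mathcal I}},\qquad\mathbb E\|\hat\tau-\bar\tau\|_1\ge\frac{k^{3/2}}{32\sqrt{k+\mathcal I}}-\sigma\sqrt{\frac kn}.$$

*Proof.* The function $\psi$ is smooth, bounded and $2$-Lipschitz. With $t_i=\theta+G_i$, we have $\mathbb E[\theta\mid t_i]=t_i/2$. Gaussian integration by parts and Lemma A.2(b) give
$$\mathbb E\operatorname{div}\psi=\mathbb E\langle\theta,\psi(\theta)\rangle=\frac1{2n}\sum_i\mathbb E\langle t_i,m_i(t_i)\rangle\ge\frac k4.$$

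Let $S=-\theta+\nabla_\theta\ln P_\theta(Y\mid U)$ be the score of the joint density, so that $\mathbb E\|S\|^2=k+\mathcal I$. Put $e=\hat\tau-\psi(\theta)$ and $\mathcal E=\mathbb E\|e\|_1$, which we may assume is finite. For $a>0$, let $\chi$ clip a real number to $[-a,a]$.

Integrate by parts in $\theta_j$ for each fixed $(Y,U)$. Using $\partial_j\psi_j\le2$ and Markov's inequality,
$$\sum_j\mathbb E[\chi(e_j)S_j]=\sum_j\mathbb E\big[\mathbf 1\{|e_j|<a\}\,\partial_j\psi_j\big]\ge\frac k4-\frac{2\mathcal E}a.$$
Since $\chi(x)^2\le a|x|$, Cauchy–Schwarz bounds the left side by $\sqrt{a\mathcal E(k+\mathcal I)}$. In particular $\mathcal E>0$, and the choice $a=16\mathcal E/k$ proves the first inequality.

For the second, conditional independence gives $\mathbb E\|\bar\tau-\psi\|^2\le\sigma^2/n$. Hence $\mathbb E\|\bar\tau-\psi\|_1\le\sigma\sqrt{k/n}$. ∎

## Appendix B. Proof of Theorem 2.1

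### B.1 Achievability

In BKR, each coordinate $j$ is received with probability $qg/N$, where $q$ is the delivery probability. Set $\hat a_j=K\sqrt N\,\zeta_j/(qg\rho)$ if it is received, and $\hat a_j=0$ otherwise. Then $\mathbb E\hat a_j=a_j$. So $\hat x=\sum_j\hat a_ju_j$ is unbiased, and
$$\mathbb E\|\hat x\|^2\le\mathbb E\|\hat a\|^2=\frac{K^2N}{qg\rho^2}.$$

If $b>\ell_0$, then $q=1$ and $g=\min(w,b-\ell_0)$. Otherwise $g=1$ and $q\ge2^{b-\ell_0-2}$. In both cases,
$$qg\succeq\min\big(w,\ln(1+2^{b-\ell_0})\big),\qquad 2^{b-\ell_0}=\min(2^b,\,2^{b+s}w/N).$$

For $\varepsilon\ge1$, we have $\rho\asymp1$ and $w\asymp\varepsilon$, so $qg\rho^2\succeq\Gamma_{\rm ME}$. For $\varepsilon<1$, we have $w=1$ and $qg\rho^2\succeq\varepsilon^2\min(1,2^{b+s}/d)\ge\Gamma_{\rm ME}$. Use independent coins for different clients and average their estimates.

### B.2 Lower bound

In Appendix A.4, take $k=d$, let $\pi_v$ be the point mass at $v/\sqrt d$, and let $\tau(x)=\sqrt d\,x$. Then $\sigma=\sqrt d$.

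We use the standard fact that two laws whose likelihood ratio lies in $[e^{-\varepsilon},e^\varepsilon]$ have divergence at most $\min(\varepsilon,\varepsilon^2/2)$. Thus we may take $\eta=\bar\varepsilon$, and $L^2=4\bar\varepsilon/d$.

Fix a cell $A$ of client $i$, and put $h(t)^2=(\mu_{i,t}W_i)(A)$. Given $\theta$, let $\nu$ be the conditional law of $G_i$ on the event $(R_i,Z_i)\in A$. Its mean is $\nabla\ln p$, and its density with respect to the standard Gaussian is $h(\theta+\cdot)^2/p$.

This density lies in $[e^{-\varepsilon},e^\varepsilon]$ by privacy. It is at most $2^{-s}/p$ because $A$ fixes the seed. The Donsker–Varadhan inequality, applied to linear functions, therefore gives
$$\|\nabla\ln p\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))\le2\min\big(\bar\varepsilon,\ \ln(2^{-s}/p)\big).\tag{3}$$

Apply Lemma A.1 to each bound in (3), and to the second bound of Lemma A.3. We obtain
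$$\mathcal I\le n\min\Big(2\bar\varepsilon,\ 2b,\ 81\ln\big(1+4\bar\varepsilon2^{b+s}/d\big)\Big)\le324\,n\Gamma_{\rm ME}.$$
If $n\Gamma_{\rm ME}\ge d$, Lemma A.4 with $\hat\tau=\sqrt d\,\hat X$ yields
$$\sqrt d\ \mathbb E\|\hat X-\bar X\|_1\ge\frac{d^{3/2}}{32\sqrt{325\,n\Gamma_{\rm ME}}}-\frac d{\sqrt n}.$$
When $\Gamma_{\rm ME}\le c_0d$, the second term is at most half the first. Hence
$$\mathbb E\|\hat X-\bar X\|^2\ge\frac1d\big(\mathbb E\|\hat X-\bar X\|_1\big)^2\succeq\frac d{n\Gamma_{\rm ME}}.$$
The worst-case risk is at least this average risk. ∎

### B.3 Proof of Corollary 2.1

With a common privatizer, $\mu_{i,t}$ does not depend on $i$. The inputs (2) are then i.i.d. given $\theta$, with population mean $\psi(\theta)/\sqrt d$. The first inequality of Lemma A.4 gives the lower bound.

For the upper bound, BKR uses a common privatizer, and sampling adds at most $1/n\le d/(n\Gamma_{\rm ME})$ to its squared error. ∎

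## Appendix C. Proof of Theorem 3.1

### C.1 Achievability

Put $\gamma=(e^\varepsilon+2w-1)/(e^\varepsilon-1)$. Randomized response gives $\mathbb E[\gamma\zeta e_{\tilde l}\mid r]=H_B(r,j)e_l$. By orthogonality of $H_B$, the vector $\gamma\zeta\,e_{\tilde l}\otimes H_B(r,\cdot)$ is therefore unbiased for the one-hot input $e_l\otimes e_j$. Its squared norm is $\gamma^2B\le18d/\kappa$.

The server divides this vector by $q$ if the report is delivered, and uses zero otherwise. The result is unbiased, with second moment at most $18d/(\kappa q)$.

Given the seed, the report takes $2\max(w,d2^{-s})$ values. Hence
$$q\ge\tfrac14\min(1,\ 2^b/w,\ 2^{b+s}/d).$$
If $w=1$, the middle term is redundant. If $w\ge2$, then $\kappa\ge e^\varepsilon/4\ge w/4$. In either case $\kappa q\succeq\Gamma_{\rm FE}$. Averaging over clients proves the $\ell_2$ bound, and Cauchy–Schwarz gives the $\ell_1$ bound.

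### C.2 Lower bound

Take $k=d/2$, and for $j\le k$ define
$$\pi_v(2j-1)=\frac{1+v_j/2}d,\qquad\pi_v(2j)=\frac{1-v_j/2}d,\qquad\tau(2j-1)=-\tau(2j)=d\,e_j.$$
Then $\mathbb E_{\pi_v}\tau=v$ and $\sigma=d$.

Let $F:[d]\to[0,\infty)$ satisfy $F(x)\le e^\varepsilon F(x')$ for all $x,x'$. Let $\bar F$ be its average, and put $a_j=(F(2j-1)-F(2j))/(2d)$. Then
$$\mathbb E_{\pi_v}F=\bar F+\langle a,v\rangle\ge\frac{\bar F}2,\qquad\|a\|^2\le\frac{\bar F}{4d}\min(\kappa\bar F,\ \max F).\tag{4}$$
The second inequality follows from $\|a\|^2\le\|a\|_1\|a\|_\infty$ and the bounds
$$2d\|a\|_1\le(1-e^{-\varepsilon})d\bar F,\qquad2d\|a\|_\infty\le\min\big((e^\varepsilon-1)\bar F,\ \max F\big).$$

First let $F(x)$ be the density of $(R_i,Z_i)$ at a fixed output, given $X_i=x$. Mutual information is at most the average $\chi^2$-divergence from $\bar W_i$. By (4), this average is $\int\|a\|^2/\bar F\le\kappa/(4d)$. So we may take $\eta=\kappa/(4d)$, and $L^2=2\kappa/d^2$.

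Next let $F(x)\le2^{-s}$ be the probability of a cell given $X_i=x$. Then
$$p(\theta)=\bar F+\langle a,\mathbb E_G\,m_i(\theta+G)\rangle\ge\bar F/2,\qquad\|\nabla p\|\le2\|a\|,$$
where the gradient bound uses Lemma A.2(a). Combining (4) with the first bound of Lemma A.3 gives
$$\|\nabla\ln p\|^2\le\min\Big(\frac{4\kappa}d,\ \frac{2^{1-s}}{dp},\ \frac{8\kappa}{d^2p}\Big).\tag{5}$$
By Lemma A.1, $\mathcal I\le8n\Gamma_{\rm FE}/d$. If $n\Gamma_{\rm FE}\ge d^2$, it follows that $k+\mathcal I\le9n\Gamma_{\rm FE}/d$.

Given an estimator $\hat D$, put $\hat\tau_j=d(\hat D(2j-1)-\hat D(2j))$. By Lemma A.4,
$$d\ \mathbb E\|\hat D-D_{X^n}\|_1\ge\mathbb E\|\hat\tau-\bar\tau\|_1\ge\frac{d^2}{96\sqrt{8n\Gamma_{\rm FE}}}-\frac{d^{3/2}}{\sqrt{2n}}.$$
When $\Gamma_{\rm FE}\le c_0d$, the second term is at most half the first. This proves the $\ell_1$ bound. The $\ell_2$ bound follows from $\|x\|^2\ge\|x\|_1^2/d$. ∎

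### C.3 Proof of Corollary 3.1

With a common privatizer, the inputs (2) are i.i.d. given $\theta$. Their law $D_\theta$ satisfies $\psi_j(\theta)=d(D_\theta(2j-1)-D_\theta(2j))$. The first inequality of Lemma A.4 gives the lower bounds as in C.2.

For the upper bounds, sampling adds at most $1/n\le d/(n\Gamma_{\rm FE})$ to the squared error. ∎

## Appendix D. Proof of Theorem 4.1

The case of a single point is trivial. By passing to the affine hull, we may assume that $\mathcal X$ affinely spans $\mathbb R^d$.

### D.1 The enclosing ellipsoid

**Lemma D.1.** *For $p\in\{1/2,1/3\}$, every measure attaining $\Lambda_p$ has nonsingular covariance. Moreover, $\mathcal X$ lies in an ellipsoid whose semi-axes satisfy*
$$\sum_j\alpha_j^2\le8\Lambda_{1/2},\qquad\Big(\sum_j\alpha_j\Big)^2\le8\Lambda_{1/3}.$$

*Proof.* A maximizer $\mu$ exists by compactness. Let $m$ be its mean and $\Sigma$ its covariance. Mixing in weight $\lambda$ of a fixed measure with nonsingular covariance gives a covariance of at least $(1-\lambda)\Sigma+c\lambda I$, for some $c>0$. If $\Sigma$ were singular, $\operatorname{tr}\Sigma^p$ would gain order $\lambda^p$ and lose only $O(\lambda)$. This contradicts maximality.

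Mixing in weight $\lambda$ at a point $x\in\mathcal X$ gives covariance $(1-\lambda)\Sigma+\lambda(1-\lambda)(x-m)(x-m)^\top$. The derivative of the objective at $\lambda=0$ is nonpositive, so
$$(x-m)^\top C_p^{-1}(x-m)\le1,\qquad\text{where }C_p=(\operatorname{tr}\Sigma^p)\,\Sigma^{1-p}.$$
By direct calculation, $\operatorname{tr}C_{1/2}=\Lambda_{1/2}$ and $(\operatorname{tr}C_{1/3}^{1/2})^2=\Lambda_{1/3}$.

Fix $x_0\in\mathcal X$. By the triangle inequality, $(x-x_0)^\top C_p^{-1}(x-x_0)\le4$ for both values of $p$. Put $C=8(C_{1/2}^{-1}+C_{1/3}^{-1})^{-1}$. Then $(x-x_0)^\top C^{-1}(x-x_0)\le1$ on $\mathcal X$. Since $C\le8C_p$ in the semidefinite order, its eigenvalues $\alpha_j^2$ satisfy both bounds. ∎

### D.2 Proof of Lemma 4.1

We use two classical results.

- *Kashin's theorem* [15]. There is a universal $K$ such that, on a uniform probability space with $2k$ points, some orthonormal functions $g_1,\dots,g_k$ satisfy $\mathbb E|\sum_jc_jg_j|\ge\|c\|/K$ for all $c$.
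- *Burkholder's weak-type inequality* [7]. For martingale differences $\Delta_l$, their square function $\mathcal S=(\sum_l\Delta_l^2)^{1/2}$ satisfies $\lambda\Pr(\mathcal S>\lambda)\le3\,\mathbb E|\sum_l\Delta_l|$ for all $\lambda>0$.

Level $l$ has at most $2^l$ coordinates. Assign to them distinct Kashin functions $g_j$ of $(\omega_1,\dots,\omega_{l+1})$, and set $f_j=\omega_{l+2}\,g_j$. The functions $f_j$ are orthonormal and have the first required property.

For a unit vector $c$, let $\Delta_l$ be the sum of $c_jf_j$ over level $l$. These are martingale differences, and
$$\mathbb E\mathcal S^2=1,\qquad\mathbb E\mathcal S\ge\Big(\sum_l(\mathbb E|\Delta_l|)^2\Big)^{1/2}\ge\frac1K.$$
The Paley–Zygmund inequality gives $\Pr(\mathcal S>1/(2K))\ge1/(4K^2)$. By Burkholder's inequality, $\mathbb E|\sum_jc_jf_j|\ge1/K_1$ with $K_1=24K^3$.

Thus, for $\|y\|\le1$, the functional $\sum_jc_jf_j\mapsto\langle c,y\rangle$ has norm at most $K_1$ on a subspace of $L^1$. By Hahn–Banach, it is represented by a function $a_y$ with $|a_y|\le K_1$. ∎

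### D.3 Achievability

Say that level $l$ is *received* if $l\le l^*$ and the string is delivered. This event is independent of the report. By Lemma 2.1, its probability $q_l$ satisfies
$$q_l\ge\frac1{32}\quad(l\le b+s),\qquad q_l\ge\frac{\beta_l\,2^{b+s-l}}{32\beta}\quad(l>b+s).$$
For $j$ of level $l$, set $\hat y_j=K_1\zeta f_j(\omega)/(\rho q_l)$ if that level is received, and $\hat y_j=0$ otherwise. By Lemma 4.1, the server can compute $\hat y_j$, and
$$\mathbb E\hat y_j=y_j,\qquad\mathbb E\hat y_j^2=\frac{K_1^2}{\rho^2q_l}.$$

The sum of $\alpha_j^2$ over level $l$ is at most $2^{-l}\beta_l^2$. Hence the unbiased estimate $x_0+\sum_j\alpha_j\hat y_je_j$ has variance at most
$$\frac{32K_1^2}{\rho^2}\Big(\sum_j\alpha_j^2+\frac{\beta^2}{2^{b+s}}\Big).$$
Since the $\alpha_j$ decrease, $\beta\le2\sum_j\alpha_j$. Apply Lemma D.1 and average over clients.

### D.4 Lower bound

Fix a scheme with worst-case risk $r$. Let $\mu$ attain $\Lambda_p$, where $p\in\{1/2,1/3\}$, and let $m$ and $\Sigma$ be its mean and covariance. Put $\xi(x)=\Sigma^{-1/2}(x-m)$. Under $X_i\sim\mu$, define
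$$\hat\xi_i=\mathbb E[\xi(X_i)\mid R_i,Z_i],\qquad F_i=\mathbb E\,\hat\xi_i\hat\xi_i^\top+\frac{\varepsilon^2}dI.$$
The posterior density of $X_i$ with respect to $\mu$ lies in $[e^{-\varepsilon},e^\varepsilon]$. The coordinates of $\xi$ are centered and orthonormal, so Bessel's inequality gives $\|\hat\xi_i\|^2\le(e^\varepsilon-1)^2\le3\varepsilon^2$. Therefore $\operatorname{tr}F_i\le4\varepsilon^2$.

**The hard inputs.** We will choose matrices $M_i$ of operator norm at most $\sqrt d/\varepsilon$. Given $\theta$, draw the inputs independently, with $X_i$ having density $1+\langle M_i\theta,\xi\rangle$ with respect to $\mu$.

Give $\theta$ a smooth prior whose Fisher information has finite trace $\mathcal I_0$. Take its support to be a ball so small that all these densities are at least $1/2$. The prior can be chosen as a function of $\mathcal X$ and $\varepsilon$ alone.

Put $\psi(\theta)=\mathbb E[\bar X\mid\theta]=m+\frac1n\sum_i\Sigma^{1/2}M_i\theta$. If $S$ is the score of the joint density, integration by parts gives $\mathbb E\langle\hat X-\psi,S\rangle=\operatorname{div}\psi$. By Cauchy–Schwarz,
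$$\mathbb E\|\hat X-\psi\|^2\ge\frac{\big(\frac1n\sum_i\operatorname{tr}\Sigma^{1/2}M_i\big)^2}{\mathcal I_0+\mathcal I}.\tag{6}$$
A cell $A$ with probability $p_0$ under $\mu$ satisfies
$$p(\theta)\ge p_0/2,\qquad\nabla p=M_i^\top\,\mathbb E_\mu[\mathbf 1_A\hat\xi_i].$$

**The first term.** Use the maximizer for $\Lambda_{1/2}$, and take $M_i=I$. Then $\|\nabla\ln p\|^2\le12\varepsilon^2$. By Lemma A.1, the right side of (6) is at least
$$\frac{\Lambda_{1/2}}{\mathcal I_0+12n\varepsilon^2}.$$

**The second term.** Use the maximizer for $\Lambda_{1/3}$, and write $\|\cdot\|_{S_q}$ for the Schatten quasi-norms. Take $M_i=F_i^{-1/2}O_i$, where the orthogonal matrix $O_i$ is chosen by polar decomposition so that
$$\operatorname{tr}\Sigma^{1/2}M_i=\|\Sigma^{1/2}F_i^{-1/2}\|_{S_1}.$$
Hölder's inequality $\|AB\|_{S_{2/3}}\le\|A\|_{S_1}\|B\|_{S_2}$ gives
$$\sqrt{\Lambda_{1/3}}=\|\Sigma^{1/2}\|_{S_{2/3}}\le\|\Sigma^{1/2}F_i^{-1/2}\|_{S_1}\,\|F_i^{1/2}\|_{S_2}\le2\varepsilon\operatorname{tr}\Sigma^{1/2}M_i.$$

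The second-moment matrix of $M_i^\top\hat\xi_i$ is at most $I$. Cauchy–Schwarz in each direction therefore gives $\|\nabla p\|^2\le p_0$, and so $\|\nabla\ln p\|^2\le2/p$. By Lemma A.1, the right side of (6) is at least
$$\frac{\Lambda_{1/3}}{4\varepsilon^2(\mathcal I_0+n2^{b+s+1})}.$$
Choose $n_0$ so that $n_0\varepsilon^2\ge\mathcal I_0$ for both priors. For $n\ge n_0$, the two bounds then have the orders stated in the theorem.

**Passing to the empirical mean.** Let $\delta$ be the diameter of $\mathcal X$. Then
$$\mathbb E\|\hat X-\psi\|^2\le2r+2\delta^2/n.$$
To bound the last term, consider inputs that are independent and uniform on the two endpoints of a diameter. Given all seeds, all reports and $U$, they remain independent. Each endpoint has posterior probability at least $1/(1+e)$. The posterior variance of $\bar X$ therefore gives
$$r\ge\frac e{(1+e)^2}\cdot\frac{\delta^2}n\ge\frac{\delta^2}{6n}.$$
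Thus $\mathbb E\|\hat X-\psi\|^2\le14r$, and both lower bounds apply to $r$. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Corollary 5.1

By Theorem 2.1, error $O(d/(n\bar\varepsilon))$ forces $\Gamma_{\rm ME}\ge c\bar\varepsilon$ for a constant $c>0$. Hence
$$2^{b+s}\ge d\,\frac{e^{c\bar\varepsilon}-1}{\bar\varepsilon}\ge c\,d\,e^{c\bar\varepsilon/2}.$$
Under the stated sufficient conditions, $b-\ell_0\ge\lceil\varepsilon\rceil\ge w$. BKR then sends its whole report and does not use $U$. In this case $qg\rho^2=w\rho^2\asymp\bar\varepsilon$, which proves part 1.

Parts 2 and 3 follow directly from Theorems 3.1 and 4.1. ∎

### E.2 Proof of Theorem 5.1

**Achievability.** The report has $\ell=O(\varepsilon+\log d)$ bits in Section 2.1, and $\ell=\log d+1$ bits in Section 3.1. Let the public coin ask each client independently, with probability $q=\min(1,b/\ell)$, to send its whole report. The other clients send nothing. Dividing each received estimate by $q$ preserves unbiasedness and multiplies the second moment by $1/q$. This gives the stated upper bounds.

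**Lower bound.** Use the inputs of Appendices B.2 and C.2. Given $\theta$ and $U$, the messages $Y_i$ are independent. So (1) holds, with $p_{i,Y}$ the probability of client $i$'s message. Kraft's inequality gives
$$\mathbb E\ln(1/p_{i,Y})=H(Y_i\mid\theta,U)\le b.$$
Since $x/(1+\ln x)$ is increasing for $x\ge1$,
$$\min\Big(1,\frac1{dp}\Big)\le\frac{1+\ln(1/p)}{1+\ln d}\qquad(0<p\le1).\tag{7}$$

For mean estimation, (3) and Lemma A.3 bound $\|\nabla\ln p\|^2$ by both $2\ln(1/p)$ and $4\bar\varepsilon\min(1,1/(dp))$. By (7),
$$\mathcal I\preceq n\min\Big(\bar\varepsilon,\ b,\ \frac{\bar\varepsilon b}{\log d}\Big)\asymp n\Gamma_{\rm ME}.$$

For frequency estimation, (5) bounds $\|\nabla\ln p\|^2$ by $(8\kappa/d)\min(1,1/(dp))$. By (7), $\mathcal I\preceq n\Gamma_{\rm FE}/d$.

The remaining steps of B.2 and C.2 use only these bounds on $\mathcal I$, so they apply after adjusting the universal constants. ∎
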